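\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\dbP{\mathbb{P}}
\def\V{\mathbb{V}}
\def\U{\mathbb{U}}
\def\K{\mathbb{K}}
\def\Sph{\mathbb{S}^{m-1}}
\def\cS{\mathcal{S}}
\def\cC{\mathcal{C}}
\def\cK{\mathcal{K}}
\def\cO{\mathcal{O}}
\def\cR{\mathcal{R}}
\def\cM{\mathcal{M}}
\def\cH{\mathcal{H}^{m-1}}
\def\br{\mathbf{r}}
\def\by{\mathbf{y}}
\def\1{\mathbf{1}}
\def\e{\varepsilon}
\def\si{\sigma}
\def\tr{\operatorname{tr}}
\def\dist{\operatorname{dist}}

\begin{document}

\title{\bf Regularization by Coupling for Set-valued Hamilton-Jacobi-Bellman Equations}
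\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\.{I}\c{s}eri and Zhang characterized the set value of a multivariate stochastic control problem by a set-valued HJB equation, assuming that it is smooth and positively curved. We show that the dependence of the generator on $Z$ can produce both properties. Assume that the coefficients are $C^{1,1}$ in space and Lipschitz in time, and that the state and the direction of the adjoint process are jointly nondegenerate. For $k$ states and $m$ criteria, this requires at least $k+m-1$ Brownian motions. Then the set value is either a point or a $C^{2,\gamma}$ convex body with positive curvatures, even when there are only two actions. On the time interval where it is not a point, it is the unique classical solution, in a local sense which does not require Lipschitz second derivatives. The regularity result can be localized in the normal direction, and it then applies to Pareto frontiers under heterogeneous beliefs. Without the nondegeneracy, the set value is within $O(\e)$ of the classical solution of an explicit $\e$-perturbation of the equation.
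\end{abstract}

\noindent{\bf MSC2020.} 49L12, 60H30, 35B65, 35K55, 52A20

\smallskip
\noindent{\bf Keywords.} Set-valued HJB equation, multivariate control problems, Evans-Krylov theorem, support function, Pareto frontier, vanishing viscosity

\section{Introduction}

This paper concerns the shape of the set value
\[
\V(t,x)={\rm cl}\big\{Y^{t,x,\alpha}_t:\alpha\in\mathcal A_t\big\}\subset\R^m,\qquad (t,x)\in[0,T]\times\R^k,
\]
where $Y$ solves an $m$-dimensional BSDE with generator $f$, driven by a controlled diffusion $X$ with volatility $\si$. \.{I}\c{s}eri and Zhang \cite{IZ} proved that $\V(t,x)$ is convex. They also proved that $\V$ is the unique classical solution of a set-valued HJB equation, provided that its boundary is a smooth hypersurface with positive curvatures. They verify this hypothesis in explicit examples. For $m=1$, smoothness follows from the Evans-Krylov theorem when $\si$ is nondegenerate. For $m\ge2$, nondegeneracy of $\si$ is not enough: if $f=a$ and there are finitely many actions $a$, then $\V(t,x)$ is a polytope, whatever $\si$ is. We therefore ask:
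\begin{equation}\label{question}
\mbox{\it Can the coupling among the criteria make the set value smooth?}
\end{equation}

The answer is yes. For coefficients which are $C^{1,1}$ in space and Lipschitz in time, we obtain the following results.
\begin{itemize}
\item We identify an ellipticity condition under which the set value is either a point or a $C^{2,\gamma}$ convex body with positive curvatures. In the latter case it is the unique classical solution in the sense of Definition \ref{defn-classical}. The control set is an arbitrary compact set. See Theorem \ref{thm-main}.
\item If the condition holds only on a connected open set of directions, the regularity holds on the corresponding part of the boundary, whenever that part has positive area. This covers Pareto frontiers of agents whose beliefs are sufficiently different. See Corollary \ref{cor-Pareto}.
\item Without any ellipticity, the set value is a uniform limit of classical solutions of perturbed equations, at rate $O(\e)$. See Theorem \ref{thm-viscosity}.
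\end{itemize}
To our knowledge, this is the first general existence theorem for classical solutions of the equation when $m\ge2$.

The ellipticity condition reads: for unit vectors $p\in\R^m$,
\begin{equation}\label{ell0}
\big|\si^\top\xi+\nabla_z(p\cdot f)^\top\eta\big|^2\ge\nu\big(|\xi|^2+|\eta|^2\big),\qquad \xi\in\R^k,\quad\eta\perp p.
\end{equation}
The matrix $\nabla_z(p\cdot f)$ is the volatility of the adjoint process, which carries the weights $p$ of the criteria forward in time. So \eqref{ell0} says that the state and the relative weights together form a nondegenerate process on $\R^k\times\Sph$. For $m=1$ this is the usual condition on $\si$. For $m\ge2$ it requires at least $k+m-1$ Brownian motions, and Example \ref{eg-polygon} shows that nondegeneracy of the two parts separately is not sufficient.

For a first example, take no state, one Brownian motion, $m=2$, zero terminal value, and $f=Jz+ae_1$. Here $a=\pm1$ and $J$ is the rotation by $\pi/2$. Without the term $Jz$, the set value is a segment. With it, the support function satisfies
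\[
h_t+\tfrac12(h+h_{\theta\theta})+|\cos\theta|=0 .
\]
Since $h+h_{\theta\theta}$ is the radius of curvature, this is a forced inverse curvature flow, and the segment is replaced by a $C^2$ oval.

In general there are two scalar descriptions of $\V$, and the standard theory applies to neither. The equation for the support function is uniformly parabolic under \eqref{ell0}, but it need not be convex or concave in the Hessian. The equation for the boundary, written as a graph, is of Bellman type, but its controls are unbounded and may degenerate. Once the curvatures are bounded from both sides, the ellipticity of the first equation passes to the second, and the Evans-Krylov theorem applies. The main step is the upper bound of the curvatures. Almost every boundary point of a convex body has finite curvature. The weights reach the normals of such points with positive probability, and we carry the curvature bound back to the initial time by perturbing the BSDE at the hitting time. This argument does not differentiate the equation.

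\smallskip
{\bf Some related literature.} The equation, the convexity of $\V$, and the dynamic programming principle are from \cite{IZ}; see also Karnam-Ma-Zhang \cite{KMZ}. Soner-Touzi \cite{ST} represented smooth geometric flows, including the inverse mean curvature flow, by stochastic target problems. Expanding flows of smooth convex hypersurfaces were solved through the support function by Urbas \cite{Urbas}. Sannikov \cite{Sannikov} described planar sets of equilibrium payoffs by an ODE for their curvature. For deterministic systems, Cannarsa-Frankowska \cite{CF} derived an interior sphere property of attainable sets from that of the sets of velocities. Here the set $f(t,x,y,z,A)$ may consist of two points.

Several of our tools are borrowed. The forward adjoint of a BSDE is that of Peng \cite{Peng}, and stochastic Pareto weights serve as state variables in Dumas-Uppal-Wang \cite{DUW}. Bounding a Hessian by semiconvexity and nondegeneracy is Krylov's method \cite{K80}. The squared distance was used for BSDEs by Buckdahn-Quincampoix-R\u{a}\c{s}canu \cite{BQR}. Partial Legendre transforms were applied to target problems by Bouchard-Elie-Touzi \cite{BET}, and to Evans-Krylov estimates for a nonconvex equation by Streets-Warren \cite{SWa}. Our upper bound of the curvatures is closest in spirit to the constant rank theorems of Bian-Guan \cite{BG} and Chen \cite{Chen}, and to their quantitative form by Sz\'ekelyhidi-Weinkove \cite{SWe}. Those results start from a classical solution of an equation with a twice differentiable operator, and neither is available here.

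The paper is organized as follows. Section \ref{sect-setting} contains the setting. Section \ref{sect-dual} introduces the equation for the support function and proves uniqueness. The two curvature bounds are proved in Sections \ref{sect-lower} and \ref{sect-upper}, and the main theorem in Section \ref{sect-existence}. Section \ref{sect-app} gives the applications, and Section \ref{sect-further} two counterexamples. Some technical proofs are collected in the Appendix.

\smallskip
\noindent{\bf Notation.}
\begin{itemize}
\item Variables as subscripts of deterministic functions denote derivatives, e.g.\ $h_{px}\in\R^{m\times k}$; $\nabla$ and $\nabla^2$ act on all the space variables.
\item $(\si;q)$ is the matrix obtained by placing $\si$ above $q$.
\item $d_H$ is the Hausdorff distance, $\cH$ the Hausdorff measure (``area''), and $\|\cdot\|_r$ the $L^r(\dbP)$ norm.
\item $c,C$ are positive constants which may change from line to line and never depend on the control $\alpha$.
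\end{itemize}

\section{The multivariate control problem}\label{sect-setting}

Let $m\ge2$ and $0\le k\le d$. Let $B$ be a $d$-dimensional Brownian motion on the canonical space, and $\mathbb F^t$ the augmented filtration of its increments after $t$. Let $A$ be a nonempty compact subset of a Euclidean space, and $\mathcal A_t$ the set of $\mathbb F^t$-progressively measurable $A$-valued processes. Given $(t,x)$ and $\alpha\in\mathcal A_t$, the process $(X,Y,Z)=(X,Y,Z)^{t,x,\alpha}$, with values in $\R^k\times\R^m\times\R^{m\times d}$, solves
\begin{equation}\label{FBSDE}
\begin{aligned}
X_s&=x+\int_t^sb(r,X_r,\alpha_r)dr+\int_t^s\si(r,X_r,\alpha_r)dB_r,\\
Y_s&=g(X_T)+\int_s^Tf(r,X_r,Y_r,Z_r,\alpha_r)dr-\int_s^TZ_rdB_r.
\end{aligned}
\end{equation}
This fits the setting of \cite{IZ} after adding $d-k$ constant components to $X$. For an $\mathbb F^t$-stopping time $\tau\le T$ and $\phi\in L^2(\mathcal F^t_\tau)$, we denote by $Y^{\tau,\phi}$ the solution of the same BSDE on $[t,\tau]$ with terminal value $\phi$. For standard SDE and BSDE estimates we refer to \cite{Zhang}. The next assumption is in force throughout.

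\begin{assum}\label{assum-reg}
The functions $b,\si,f$ are uniformly continuous in $a$, uniformly in the other variables. Moreover, there is a constant $L$ such that:

(i) $b,\si,g$ and $f(t,x,0,0,a)$ are bounded by $L$, and $b,\si,f$ are $L$-Lipschitz in $t$;

(ii) the first derivatives of $b,\si,f,g$ in $(x,y,z)$ exist, are bounded by $L$, and are $L$-Lipschitz in $(x,y,z)$.
\end{assum}

We extend the coefficients to $t\in[-1,0]$ by their values at $0$, so that $t=0$ may be treated as an interior time.

\subsection{Some basic properties}

The following facts are from \cite[Section 4]{IZ}. Since the control set there is a domain, we recall in the Appendix why they hold for every compact $A$.

\begin{prop}\label{prop-IZ}
The sets $\V(t,x)$ are compact, convex, and uniformly bounded. For all $(t,x,\alpha)$ and $\tau$, we have $Y_\tau\in\V(\tau,X_\tau)$ a.s., and
\begin{equation}\label{DPP}
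\phi\in\V(\tau,X_\tau)\ \mbox{a.s.}\quad\Longrightarrow\quad Y^{\tau,\phi}_t\in\V(t,x).
\end{equation}
\end{prop}

We record a consequence. Fix $a\in A$ and $z\in\R^{m\times d}$, take $\alpha\equiv a$, and let $\Upsilon$ solve the forward equation $d\Upsilon_s=-f(s,X_s,\Upsilon_s,z,a)ds+z\,dB_s$ with $\Upsilon_t=y$. For deterministic $\tau$, apply \eqref{DPP} to the projection $\phi$ of $\Upsilon_\tau$ on $\V(\tau,X_\tau)$. By the stability of BSDEs,
\begin{equation}\label{dist}
\dist^2\big(y,\V(t,x)\big)\le e^{C(\tau-t)}\,\E\big[\dist^2\big(\Upsilon_\tau,\V(\tau,X_\tau)\big)\big],
\end{equation}
where $C$ does not depend on $(a,z)$.

Introduce the support function
\[
h(t,x,p):=\max_{y\in\V(t,x)}p\cdot y=\sup_{\alpha\in\mathcal A_t}p\cdot Y^{t,x,\alpha}_t,\qquad p\in\R^m.
\]
Let $\by(t,x,p)$ be the maximizer $y$ of least norm, which is a Borel function. For $|p|=1$ and $0<\e\le1$, we call $\alpha$ {\it $\e$-optimal} for $(t,x,p)$ if $p\cdot Y_t\ge h(t,x,p)-\e$. The next lemma consists of standard estimates and is proved in the Appendix.

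\begin{lem}\label{lem-basic}
(i) $d_H(\V(t,x),\V(t',x'))\le C\big(|x-x'|+|\sqrt{T-t}-\sqrt{T-t'}|\big)$.

(ii) There is $C_0$ such that $h(t,x,p)+\frac{C_0}2(|x|^2+|p|^2)$ is convex on $\R^k\times\{|p|\le2\}$ for every $t$.

(iii) Let $\tau=t+\delta$ be deterministic, $|y_0|\le C_1$, and let $z$ be progressively measurable with $\sup_s\|z_s\|_2\le C_1$. Then, with $C$ depending on $C_1$,
\[
\Big|Y^{\tau,\phi}_t-\E\Big[\phi+\int_t^\tau f(\tau,x,y_0,z_s,\alpha_s)ds\Big]\Big|
\le C\sqrt\delta\,\Big(\Big\|\phi-y_0-\int_t^\tau z_sdB_s\Big\|_2+\delta\Big).
\]
\end{lem}

\subsection{The adjoint process and the ellipticity condition}

Let $z_j$ be the $j$-th column of $z$. With the Jacobian matrices of $f$ evaluated along \eqref{FBSDE}, define
\[
d\Gamma_s=f_y^\top\Gamma_sds+\sum_{j=1}^df_{z_j}^\top\Gamma_sdB^j_s,\qquad\Gamma_t=I_m.
\]
All moments of $\sup_s(|\Gamma_s|+|\Gamma_s^{-1}|)$ are bounded, uniformly in $(t,x,\alpha)$. Given $p\in\Sph$, set $\Lambda_s:=\Gamma_sp$ and $n_s:=\Lambda_s/|\Lambda_s|$. The volatility of $\Lambda$ is $Q(s,X_s,Y_s,Z_s,\alpha_s;\Lambda_s)$, where
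\[
Q(t,x,y,z,a;p):=\nabla_z(p\cdot f)(t,x,y,z,a)\in\R^{m\times d}.
\]

\begin{lem}\label{lem-adjoint}
(i) For any bounded $\mathcal F^t_\tau$-measurable $\chi$,
\begin{equation}\label{linear}
\big|Y^{\tau,Y_\tau+\chi}_t-Y_t-\E[\Gamma_\tau^\top\chi]\big|\le C\|\chi\|_4^2.
\end{equation}
(ii) If $\alpha$ is $\e$-optimal for $(t,x,p)$, then $\E\big[h(\tau,X_\tau,\Lambda_\tau)-\Lambda_\tau\cdot Y_\tau\big]\le C\sqrt\e$.
\end{lem}

\begin{proof}
(i) Let $(\Delta Y,\Delta Z)$ be the difference of the two solutions. The generators differ by $f_y\Delta Y+\sum_jf_{z_j}\Delta Z_j+e$, where $|e|\le C(|\Delta Y|^2+|\Delta Z|^2)$. It\^o's formula for $\Gamma^\top\Delta Y$ gives $\Delta Y_t=\E[\Gamma_\tau^\top\chi+\int_t^\tau\Gamma_s^\top e_sds]$. By the $L^4$ estimate for BSDEs, $\|\int_t^\tau|e_s|ds\|_2\le C\|\chi\|_4^2$, and \eqref{linear} follows.

(ii) Set $\chi:=\sqrt\e\,(\by(\tau,X_\tau,\Lambda_\tau)-Y_\tau)$. By convexity, $Y_\tau+\chi\in\V(\tau,X_\tau)$. Then \eqref{DPP} and \eqref{linear} give
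\[
\e\ge p\cdot\big(Y^{\tau,Y_\tau+\chi}_t-Y_t\big)\ge\sqrt\e\,\E\big[h(\tau,X_\tau,\Lambda_\tau)-\Lambda_\tau\cdot Y_\tau\big]-C\e.\qedhere
\]
\end{proof}

Fix a nonempty connected open set $\cS\subset\Sph$, and let $\cC:=\{\lambda n:\lambda>0,\ n\in\cS\}$.

\begin{assum}\label{assum-ell}
For each compact $\cK\subset\cS$ there is $\nu>0$ such that, for all $(t,x,y,z,a)$, $p\in\cK$, $\xi\in\R^k$ and $\eta\perp p$,
\[
\big|\si(t,x,a)^\top\xi+Q(t,x,y,z,a;p)^\top\eta\big|^2\ge\nu\big(|\xi|^2+|\eta|^2\big).
\]
\end{assum}

We will use this condition in the chart $p=(p',1)$, $p'\in\R^{m-1}$. For $q=(q';q^m)\in\R^{m\times d}$ with last row $q^m$, write $\hat q:=q'-p'q^m$. Then $\hat q^\top\eta'=q^\top\eta$ for $\eta:=(\eta',-p'\cdot\eta')$, which is orthogonal to $p$. Since $Q$ is linear in $p$ and $|p|\ge1$, Assumption \ref{assum-ell} implies
\begin{equation}\label{chart}
(\si;\hat Q)(\si;\hat Q)^\top\ge\nu I_{k+m-1}\qquad\mbox{when }p/|p|\in\cK.
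\end{equation}

The {\it frontier} $\K_\cS$ of a compact convex set $\K$ is the set of its points which maximize $n\cdot y$ for some $n\in\cS$. It is the whole boundary if $\cS=\Sph$. The frontier has positive area exactly when the surface area measure of $\K$ charges $\cS$. This measure is weakly continuous in $\K$, see \cite[Section 4.2]{Schneider}. Hence
\begin{equation}\label{open}
\big\{\K:\cH(\K_\cS)>0\big\}\quad\mbox{is open under }d_H.
\end{equation}

\section{The dual HJB equation}\label{sect-dual}

Let $\br(t,x,y)$ be the signed distance from $y$ to the boundary of a set $\U(t,x)$, negative inside. In the form \cite[(5.4)]{IZ}, the set-valued HJB equation requires that, at boundary points $y$,
\begin{equation}\label{HJB}
\begin{aligned}
\br_t+\inf_{a,\zeta}\Big[&b\cdot\br_x+\tfrac12\tr\big(\si^\top\br_{xx}\si+2\zeta^\top\br_{yx}\si+\zeta^\top\br_{yy}\zeta\big)\\
&-\br_y\cdot f\big(t,x,y,-\br_y\br_x^\top\si+\zeta,a\big)\Big]=0.
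\end{aligned}
\end{equation}
Here $a\in A$, and the columns of $\zeta\in\R^{m\times d}$ are tangent to the boundary.

\begin{defn}\label{defn-classical}
Let $\U$ be a bounded, $d_H$-continuous function on $[0,T']\times\R^k$ with nonempty compact convex values. We call $\U$ a {\it classical solution on $[0,T')$ in the directions $\cS$} if the following hold whenever $t<T'$ and $y\in\U(t,x)_\cS$:

(i) $\U(t,x)$ has interior points, and $\br$ is $C^{1,2}$ near $(t,x,y)$;

(ii) $\br_{yy}(t,x,y)$ is positive definite on the tangent space;

(iii) equation \eqref{HJB} holds at $(t,x,y)$.

\noindent When $\cS=\Sph$, we simply say {\it classical solution}.
\end{defn}

The definition in \cite{IZ} also asks for bounds which are uniform in $x$, and for derivatives of $\br$ which are Lipschitz in $y$. Example \ref{eg-log} shows that our existence theorem would be false with the Lipschitz requirement. We thus prove uniqueness again, for Definition \ref{defn-classical}.

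For a symmetric $(k+m)\times(k+m)$ matrix $M$ with blocks $M_{xx}$, $M_{px}$ and $M_{pp}\ge0$, define
\begin{align*}
G(t,x,y,p,a,M,q)&:=\tfrac12\tr\big(\si^\top M_{xx}\si-q^\top M_{pp}q\big)+p\cdot f\big(t,x,y,M_{px}\si+M_{pp}q,a\big),\\
F(t,x,y,p,a,M)&:=\sup_{q\in\R^{m\times d}}G(t,x,y,p,a,M,q).
\end{align*}
We omit the arguments which are fixed. The {\it dual equation} is
\begin{equation}\label{dual}
h_t+H[h]=0,\qquad H[h]:=\sup_{a\in A}\big[b\cdot h_x+F(t,x,h_p,p,a,\nabla^2h)\big].
\end{equation}
For a support function, both terms are positively homogeneous of degree one in $p$.

\begin{lem}\label{lem-F}
(i) The supremum in $F$ is attained at some $q$ with $q=Q(t,x,y,M_{px}\si+M_{pp}q,a;p)$. Consequently $F$ is Lipschitz in $(y,M)$, uniformly for $|p|\le2$.

(ii) If $N\ge0$, then $F(M+N)\ge F(M)$. Under Assumption \ref{assum-ell}, uniformly for $p$ in a compact subset of $\cC$,
\begin{equation}\label{coercive}
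F(M+N)\ge F(M)+c\tr N-Cp^\top N_{pp}p.
\end{equation}
\end{lem}

\begin{proof}
(i) $G$ depends only on the projections of the columns of $q$ on the range of $M_{pp}$, and it tends to $-\infty$ as these tend to infinity. So a maximizer $q$ exists, and it satisfies $M_{pp}(Q-q)=0$. Replacing $q$ with $Q$ changes neither $M_{pp}q$ nor $G$. In particular, the supremum may be restricted to $|q|\le C|p|$, which gives the Lipschitz property.

(ii) The function $s\mapsto F(M+sN)$ is Lipschitz on $[0,1]$. At an interior point of differentiability it is touched from below by $s\mapsto G(M+sN,q)$, with $q=Q$ as in (i). Its derivative there is thus
\[
\tfrac12\tr\big(\si^\top N_{xx}\si-Q^\top N_{pp}Q\big)+\tr\big(Q^\top(N_{px}\si+N_{pp}Q)\big)=\tfrac12\tr\big((\si;Q)^\top N(\si;Q)\big)\ge0.
\]
Under Assumption \ref{assum-ell}, splitting $\eta$ along $p$ and $p^\perp$ gives $|(\si;Q)^\top w|^2\ge c|w|^2-C(p\cdot\eta)^2$ for all $w=(\xi,\eta)\in\R^{k+m}$. Write $N=\sum_iw_iw_i^\top$, sum over $i$, and integrate in $s$.
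\end{proof}

The next lemma is a change of variables, carried out in the Appendix.

\begin{lem}\label{lem-equiv}
Let $\U$ be continuous with compact convex values, with support function $h$ and signed distance $\br$. Let $n\in\Sph$, and let $y$ maximize $n\cdot y$ over $\U(t,x)$. The following are equivalent:

(a) $\U(t,x)$ has interior points, $\br$ is $C^{1,2}$ near $(t,x,y)$, and $\br_{yy}(t,x,y)>0$ on $n^\perp$;

(b) $h$ is $C^{1,2}$ near $(t,x,n)$, and $h_{pp}(t,x,n)>0$ on $n^\perp$.

\noindent In this case the two matrices are inverse to each other on $n^\perp$, and \eqref{HJB} at $(t,x,y)$ is equivalent to \eqref{dual} at $(t,x,n)$. If moreover $h$ is $C^{1+\gamma/2,2+\gamma}$ near $(t,x,n)$, then so is $\br$ near $(t,x,y)$.
\end{lem}

\begin{prop}\label{prop-comparison}
Let $\U^1,\U^2$ be classical solutions on $[0,T')$. If $\U^1(T',\cdot)\subset\U^2(T',\cdot)$, then $\U^1\subset\U^2$.
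\end{prop}

\begin{proof}
Let $h^1,h^2$ be the support functions. For $\e,\lambda>0$ set
\[
\Psi:=e^{\lambda(T'-t)}\sqrt{1+|x|^2}\,|p|,\qquad\Theta:=h^1-h^2-\e\Psi.
\]
The set $\{\Theta\ge0,\ |p|=1\}$ is compact and does not meet $\{t=T'\}$. Suppose that it is nonempty, and take a point in it with the largest $t$. There $\Theta=0$ and $\Theta_t\le0$. By homogeneity the point maximizes $\Theta(t,\cdot,\cdot)$ over $\R^{k+m}$, so $|\nabla h^1-\nabla h^2|\le C\e\Psi$ and $\nabla^2h^1\le\nabla^2h^2+C\e\Psi I$. By Lemmas \ref{lem-F} and \ref{lem-equiv},
\[
0=h^1_t+H[h^1]\le h^2_t-\lambda\e\Psi+H[h^2]+C\e\Psi=(C-\lambda)\e\Psi.
\]
This is impossible for $\lambda>C$. Sending $\e\to0$ gives $h^1\le h^2$.
\end{proof}

\section{The lower bound of the curvatures}\label{sect-lower}

In Sections \ref{sect-lower} and \ref{sect-upper}, Assumption \ref{assum-ell} is in force, and $h$ is again the support function of $\V$. The eigenvalues of $h_{pp}(t,x,n)$ on $n^\perp$ are the radii of curvature. We first bound them from above.

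\begin{prop}\label{prop-C11}
For $t<T$, the function $h(t,\cdot,\cdot)$ is locally $C^{1,1}$ on $\R^k\times\cC$. Its Hessian is bounded uniformly for $t\le T_0<T$, $x\in\R^k$, and $p$ in a compact subset of $\cC$.
\end{prop}

\begin{proof}
Fix $\tau\le T_0$ and set $\tilde h:=h(\tau,\cdot,\cdot)+\frac{C_0}2(|x|^2+|p|^2)$. By homogeneity it suffices to consider $p$ in a compact subset of $\cC\cap\{\frac12\le|p|\le2\}$.

{\bf Step 1.} Suppose that, at such a point $w_0=(x_0,p_0)$,
\begin{equation}\label{subjet}
\tilde h(w_0+e)\ge\tilde h(w_0)+\ell\cdot e+\tfrac12e^\top Ne+o(|e|^2)\qquad\mbox{with }N\ge0.
\end{equation}
We show that $\tr N\le C$. Set $\mu:=C_0+2$ and $M:=N+{\rm diag}(-(C_0+1)I_k,I_m)$, so that $M_{pp}\ge I_m$. There is a quadratic polynomial $\varphi$ with Hessian $M$ which touches $h(\tau,\cdot,\cdot)+\frac\mu2|p|^2$ from below, locally at $w_0$. By Lipschitz continuity, $|\nabla\varphi(w_0)|\le C$. Define $y_0:=\varphi_p(w_0)$ and
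\begin{align*}
W(t,x,y)&:=\tfrac1{2\mu}\dist^2(y,\V(t,x))=\max_p\big[p\cdot y-h(t,x,p)-\tfrac\mu2|p|^2\big],\\
\psi(x,y)&:=\max_p\big[p\cdot y-\varphi(x,p)\big].
\end{align*}
The maximizer in $W(\tau,x,y)$ is unique and continuous in $(x,y)$, and it equals $p_0$ at $(x_0,y_0)$. Hence $W(\tau,\cdot,\cdot)\le\psi$ near $(x_0,y_0)$, with equality at this point. The inequality holds everywhere once a large multiple of $|(x-x_0,y-y_0)|^4$ is added to $\psi$. The function $\psi$ is a quadratic polynomial, with $\nabla\psi(x_0,y_0)=(-\varphi_x(w_0),p_0)$ and second order part
\[
\tfrac12(y-M_{px}x)^\top M_{pp}^{-1}(y-M_{px}x)-\tfrac12x^\top M_{xx}x.
\]

Fix $a$ and $q$, and apply \eqref{dist} at $(\tau-\delta,x_0,y_0)$ with $z:=M_{px}\si(\tau,x_0,a)+M_{pp}q$. By Lemma \ref{lem-basic}(i) and It\^o's formula,
\[
\psi(x_0,y_0)-C\delta\le e^{C\delta}\Big(\psi(x_0,y_0)-\delta\big[b\cdot\varphi_x(w_0)+G(\tau,x_0,y_0,p_0,a,M,q)\big]+o(\delta)\Big).
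\]
Sending $\delta\to0$ gives $G\le C$, where $C$ depends on neither $q$ nor $N$. So $F(M)\le C$, and then $F(N)\le C$ by Lemma \ref{lem-F}(i). Clearly $F(0)\ge-C$. Since $h$ is linear along the ray through $p_0$, \eqref{subjet} gives $p_0^\top N_{pp}p_0\le C_0|p_0|^2$. Now \eqref{coercive} yields $\tr N\le C$.

{\bf Step 2.} Let $D$ be a closed ball in the region under consideration, and set
\[
\tilde h^\lambda(w):=\min_{w'\in D}\Big[\tilde h(w')+\frac{|w-w'|^2}{2\lambda}\Big].
\]
By Lemma \ref{lem-basic}(ii), $\tilde h^\lambda$ is convex and $C^{1,1}$. For $w$ in a smaller concentric ball and $\lambda$ small, the minimizer $w_0$ is interior. We have $\tilde h(w_0+e)-\tilde h(w_0)\ge\tilde h^\lambda(w+e)-\tilde h^\lambda(w)$ for small $e$. So \eqref{subjet} holds with $N=\nabla^2\tilde h^\lambda(w)$ whenever this Hessian exists. By Step 1, $0\le\nabla^2\tilde h^\lambda\le CI$ a.e.\ in the smaller ball. It remains to send $\lambda\to0$.
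\end{proof}

In particular, for $p\in\cC$ the maximizer $\by=h_p$ is unique, and hence continuous in $(t,x,p)$. Let $\cK\subset\cS$ be compact, $n\in\cK$, $t\le T_0<T$ and $y\in\V(t,x)$. For small $v$ we have $(n+v)\cdot y\le h(t,x,n)+v\cdot\by(t,x,n)+C|v|^2$. Taking for $v$ a small multiple of $y-\by(t,x,n)$, we obtain
\begin{equation}\label{growth}
h(t,x,n)-n\cdot y\ge c\,|y-\by(t,x,n)|^2.
\end{equation}
Combine this with Lemma \ref{lem-adjoint}(ii), the bound $\E[|\Lambda_\tau|^{-1}]\le C$, and the Cauchy-Schwarz inequality. For $\e$-optimal controls and stopping times $\tau\le T_0$, we get
\begin{equation}\label{close}
\E\big[|Y_\tau-\by(\tau,X_\tau,n_\tau)|\,\1_{\{n_\tau\in\cK\}}\big]\le C\e^{1/4}.
\end{equation}

\begin{prop}\label{prop-ae}
The dual equation \eqref{dual} holds a.e.\ on $[0,T)\times\R^k\times\cC$.
\end{prop}

\begin{proof}
Fix a point $(\tau,x,p)$ at which $h_t$ exists and $\nabla h(\tau,\cdot,\cdot)$ is differentiable. Almost every point is of this kind, and we may assume $|p|=1$. Write $y_0:=h_p$ and $M:=\nabla^2h$ at this point, and start \eqref{FBSDE} from $(t,x)$ with $t:=\tau-\delta$.

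{\bf Step 1.} Let $\alpha\in\mathcal A_t$, and let $P_s=p+\int_t^s\beta_rdr+\int_t^sq_rdB_r$ with $\sup_s(\|\beta_s\|_8+\|q_s\|_8)\le C_1$. Set
\[
\Delta=(\Delta X,\Delta P):=(X_\tau-x,P_\tau-p),\qquad\phi:=\by(\tau,X_\tau,P_\tau).
\]
Then $\|\Delta\|_8\le C\sqrt\delta$. Since $p\cdot\phi=h(\tau,X_\tau,P_\tau)-\Delta P\cdot\phi$, Taylor's formula gives
\begin{align*}
\phi&=y_0+M_{px}\Delta X+M_{pp}\Delta P+o(|\Delta|),\\
p\cdot\phi&=h(\tau,x,p)+h_x\cdot\Delta X+\tfrac12\Delta X^\top M_{xx}\Delta X-\tfrac12\Delta P^\top M_{pp}\Delta P+o(|\Delta|^2).
\end{align*}
As $\phi$ is bounded, the remainders are also globally bounded by $C|\Delta|$ and $C|\Delta|^2$. Apply Lemma \ref{lem-basic}(iii) with $z_s:=M_{px}\si(\tau,x,\alpha_s)+M_{pp}q_s$. Uniformly in $\alpha$ and $P$, for fixed $C_1$,
\begin{equation}\label{expansion}
p\cdot Y^{\tau,\phi}_t=h(\tau,x,p)+\E\int_t^\tau\big[b(\tau,x,\alpha_s)\cdot h_x+G(\tau,x,y_0,p,\alpha_s,M,q_s)\big]ds+o(\delta).
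\end{equation}

{\bf Step 2.} Take $\alpha$ and $q$ constant, and $\beta=0$. By \eqref{DPP}, the left side of \eqref{expansion} is at most $h(\tau-\delta,x,p)$. Thus $-h_t\ge H[h]$.

Next, take $\alpha$ to be $\delta^{16}$-optimal for $(t,x,p)$, and $P:=\Lambda$. Let $\cK\subset\cS$ be a compact neighborhood of $p$. Then $\dbP(n_\tau\notin\cK)\le C\delta^4$, and \eqref{close} gives $\E[|Y_\tau-\phi|^2]\le C\delta^4$. Therefore
\[
h(\tau-\delta,x,p)\le p\cdot Y^{\tau,\phi}_t+C\delta^2\le h(\tau,x,p)+\delta H[h]+o(\delta),
\]
and $-h_t\le H[h]$.
\end{proof}

\section{The upper bound of the curvatures}\label{sect-upper}

We now rule out corners and edges. For $\rho>0$, let $\cR_\rho$ be the set of $(t,x,n)\in[0,T)\times\R^k\times\cS$ such that
\begin{equation}\label{round}
\dist\big(\by(t,x,n)+\eta,\V(t,x)\big)\le|\eta|^2/\rho\qquad\mbox{for all }\eta\perp n.
\end{equation}
This set is relatively closed. Put $\cR:=\bigcup_{\rho>0}\cR_\rho$. The left side of \eqref{round} is at most $|\eta|$, so only small $\eta$ matter for membership in $\cR$. Given $v\perp n$, the choice $\eta=\rho v/2$ in \eqref{round} gives
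\[
h(t,x,n+v)\ge h(t,x,n)+v\cdot\by(t,x,n)+\tfrac\rho2|v|^2-\tfrac\rho4|n+v||v|^2.
\]
Hence, at the points of $\cR_\rho$ where the Hessian exists,
\begin{equation}\label{hpp}
h_{pp}(t,x,n)\ge\rho/2\quad\mbox{on }n^\perp.
\end{equation}

We need the Krylov-Safonov estimate \cite{KS,K87} in the following form. Its derivation from the weak Harnack inequality is recalled in the Appendix.

\begin{lem}\label{lem-KS}
Let $O$ be an open Euclidean ball and $\nu>0$. Let $D_0\subset[0,t_1]\times O$ and $D\subset(t_1,T)\times O$ be compact, with $D$ of positive measure. There is $\theta>0$ with the following property. Let $\Xi$ be an It\^o process starting from $(t,\Xi_t)\in D_0$. Suppose that, until it leaves $O$, its drift and its volatility $\Sigma$ are bounded by $1/\nu$, and $\Sigma\Sigma^\top\ge\nu I$. Then, with probability at least $\theta$, $(s,\Xi_s)$ hits $D$ before $\Xi$ leaves $O$.
\end{lem}

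By a {\it cap} we mean an open spherical cap, smaller than a hemisphere, whose closure lies in $\cS$. The next lemma is the key step of the paper.

\begin{lem}\label{lem-key}
Let $\cO$ be a cap, and suppose that $\cR\cap\big((t_1,T)\times\R^k\times\cO\big)$ has positive measure. Then every compact set $D_0\subset[0,t_1]\times\R^k\times\cO$ is contained in $\cR_{\rho_0}$ for some $\rho_0>0$.
\end{lem}

\begin{proof}
Choose $\rho>0$, $T_0<T$, and a compact set $D\subset\cR_\rho\cap\big((t_1,T_0]\times\R^k\times\cO\big)$ of positive measure. Fix $(t,x,n)\in D_0$ and $\eta\perp n$, and let $\alpha$ be $\e$-optimal for $(t,x,n)$. The constants below do not depend on $(t,x,n)$, $\eta$ or $\e$.

{\bf Step 1.} Define
\[
\tau:=\inf\{s\ge t:(s,X_s,n_s)\in D\}\wedge T_0,\qquad E:=\{(\tau,X_\tau,n_\tau)\in D\}.
\]
We claim that $\dbP(E)\ge\theta>0$. Rotate the coordinates so that $\cO$ is centered at $e_m$. In the chart $p=(p',1)$ it becomes a ball $\{|p'|<r\}$. Choose $\lambda\in(0,1]$ so small that $|(\lambda x,p')|<r$ on $D\cup D_0$. Write $\Lambda=(\Lambda',\Lambda^m)$, and consider $\Xi:=(\lambda X,\Lambda'/\Lambda^m)$ until it leaves the ball of radius $r$. By It\^o's formula its coefficients are bounded, and its volatility is $(\lambda\si;\hat Q)$, with $Q$ evaluated at $p=\Lambda/\Lambda^m$. The claim follows from \eqref{chart} and Lemma \ref{lem-KS}.

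{\bf Step 2.} Let $\Pi:=I_m-n_\tau n_\tau^\top$, and introduce the symmetric matrix
\[
\cM:=\E\big[\1_E\,\Gamma_\tau^\top\Pi\,\Gamma_\tau\big].
\]
Since $\Gamma_\tau n$ is parallel to $n_\tau$, we have $\cM n=0$. For $v\perp n$,
\[
|\Pi\Gamma_\tau v|=\min_{s\in\R}|\Gamma_\tau(v-sn)|\ge|v|/|\Gamma_\tau^{-1}|.
\]
By the Cauchy-Schwarz inequality, $v^\top\cM v\ge\theta^2|v|^2/\E[|\Gamma_\tau^{-1}|^2]\ge c|v|^2$. So there is $v\perp n$ such that $\cM v=\eta$ and $|v|\le C|\eta|$.

{\bf Step 3.} Set $\hat Y:=\by(\tau,X_\tau,n_\tau)$. On $E$, let $\phi$ be the projection of $\hat Y+\Pi\Gamma_\tau v$ on $\V(\tau,X_\tau)$. Outside $E$, let $\phi:=Y_\tau$. Since $D\subset\cR_\rho$,
\[
\chi:=\phi-Y_\tau=\1_E\big[\Pi\Gamma_\tau v+(\hat Y-Y_\tau)+e\big],\qquad|e|\le\min\big\{|\Gamma_\tau v|,\,|\Gamma_\tau v|^2/\rho\big\}.
\]
By \eqref{close} and boundedness, $\|\1_E(\hat Y-Y_\tau)\|_4\to0$ as $\e\to0$. Hence
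\[
\|\chi\|_4\le C|\eta|+o(1),\qquad\big|\E[\Gamma_\tau^\top\chi]-\eta\big|\le C|\eta|^2+o(1).
\]
Moreover, $Y_t\to\by(t,x,n)$ by \eqref{growth}. Then \eqref{linear} gives
\[
\big|Y^{\tau,\phi}_t-\by(t,x,n)-\eta\big|\le C|\eta|^2+o(1).
\]
By \eqref{DPP}, $Y^{\tau,\phi}_t\in\V(t,x)$. Sending $\e\to0$, we obtain \eqref{round} with $\rho_0=1/C$.
\end{proof}

Define, with $\sup\emptyset:=0$,
\begin{equation}\label{Tstar}
T_*:=\sup\big\{t\in[0,T]:\cH(\V(t,x)_\cS)>0\mbox{ for some }x\in\R^k\big\}.
\end{equation}

\begin{prop}\label{prop-round}
Every compact subset of $[0,T_*)\times\R^k\times\cS$ is contained in some $\cR_\rho$.
\end{prop}

\begin{proof}
Let the frontier have positive area at $(t',x')$. Then $t'<T$, and by \eqref{open} the area is positive at all nearby $(t,x)$. For these $(t,x)$ the set $\V(t,x)$ has interior points. Indeed, otherwise it would be an $(m-1)$-dimensional set with a normal in $\cS$, which contradicts the uniqueness of the maximizer.

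By Alexandrov's theorem, the boundary of $\V(t,x)$ is twice differentiable at $\cH$-a.e.\ point. So almost every point of the frontier equals $\by(t,x,n)$ for some $n$ with $(t,x,n)\in\cR$. As $\by(t,x,\cdot)$ is locally Lipschitz on $\cS$, the set of such $n$ has positive measure. By Fubini's theorem, $\cR\cap\{t>t'\}$ has positive measure.

Call a cap {\it good} if it satisfies the hypothesis of Lemma \ref{lem-key} for every $t_1<t'$. We have just seen that a good cap exists. If $\cO$ is good, the lemma gives $[0,t')\times\R^k\times\cO\subset\cR$, so every cap which meets $\cO$ is good. Since $\cS$ is connected, all caps are good. A finite covering by caps now proves the claim for compact subsets of $[0,t')\times\R^k\times\cS$. Finally, $t'$ can be taken arbitrarily close to $T_*$.
\end{proof}

\section{The existence of the classical solution}\label{sect-existence}

We can now prove the main result.

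\begin{thm}\label{thm-main}
Let Assumptions \ref{assum-reg} and \ref{assum-ell} hold, and define $T_*$ by \eqref{Tstar}.

(i) $\V$ is a classical solution of \eqref{HJB} on $[0,T_*)$ in the directions $\cS$. Near each $(t,x,y)$ with $t<T_*$ and $y\in\V(t,x)_\cS$, the signed distance is $C^{1+\gamma/2,2+\gamma}$. The exponent $\gamma\in(0,1)$ depends only on the dimensions, on $L$, and on the value of $\nu$ near the normal at $y$. In particular, for $t<T_*$ and every $x$, the frontier is a locally $C^{2,\gamma}$ hypersurface with positive principal curvatures. For $t\ge T_*$ and every $x$, it has zero area.

(ii) If $\cS=\Sph$, then $\V(t,x)$ is a singleton for $t\ge T_*$ and every $x$. Moreover, $\V$ is the unique classical solution on $[0,T_*)$ with terminal value $\V(T_*,\cdot)$.
\end{thm}

We use the Evans-Krylov theorem \cite{Evans,K87} in the following form. {\it Let $u\in W^{1,2}_\infty$ solve}
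\begin{equation}\label{Bellman}
u_t+\sup_\beta\big[\tr(\mathsf a^\beta\nabla^2u)+\mathsf c^\beta\big]=0
\end{equation}
{\it a.e.\ in a cylinder. Assume that $\lambda I\le\mathsf a^\beta\le\lambda^{-1}I$, and that $\mathsf a^\beta,\mathsf c^\beta$ are bounded, Lipschitz in space and H\"older-$\frac12$ in time, uniformly in $\beta$. Then $u\in C^{1+\gamma/2,2+\gamma}_{loc}$, where $\gamma$ depends only on $\lambda$ and the dimension.} See \cite{Wang} for viscosity solutions of equations with H\"older coefficients, and \cite{CKS} for the fact that $u$ is a viscosity solution.

\begin{proof}[Proof of Theorem \ref{thm-main}]
Fix $t_0<T_*$, $x_0\in\R^k$ and a direction in $\cS$, which we may take to be $e_m$. We work in a small neighborhood of this point.

{\bf Step 1.} We first write the frontier as a graph. Set $v(t,x,p'):=h(t,x,(p',1))$. By Lemma \ref{lem-basic}(i), Propositions \ref{prop-C11} and \ref{prop-round}, and \eqref{hpp},
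\[
|v_t|+|\nabla^2v|\le C,\qquad v_{p'p'}\ge cI_{m-1}.
\]
Hence $\Phi^t(x,p'):=(x,v_{p'}(t,x,p'))$ is bi-Lipschitz, uniformly in $t$. For $t$ near $t_0$, its image contains a fixed neighborhood of $\Phi^{t_0}(x_0,0)$. There we define
\[
u(t,x,y'):=\min_{p'}\big[v(t,x,p')-p'\cdot y'\big].
\]
This function is Lipschitz in $t$, and
\begin{equation}\label{Legendre}
\nabla u\circ\Phi^t=(v_x,-p'),\qquad h_p(t,x,(p',1))=\big(v_{p'},\,u\circ\Phi^t\big).
\end{equation}
Thus the frontier is locally the graph of $u$, and $u\in W^{1,2}_\infty$. By interpolation, $\nabla u$ is H\"older-$\frac12$ in $t$. Also $u_t\circ\Phi^t=v_t$ wherever both derivatives exist, because $u\le v-p'\cdot y'$ with equality at corresponding points.

{\bf Step 2.} For $a\in A$ and $\zeta\in\R^{(m-1)\times d}$, set $\Sigma:=(\si(t,x,a);\zeta)$ and
\[
\mathcal J(a,\zeta):=\tfrac12\tr\big(\Sigma^\top\nabla^2u\,\Sigma\big)+b\cdot u_x+(-u_{y'},1)\cdot f\big(t,x,(y',u),(\zeta;\nabla u^\top\Sigma),a\big).
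\]
Consider a point where $\nabla v$ is differentiable in space, and let $p=(p',1)$. Given $q\in\R^{m\times d}$, choose
\begin{equation}\label{Sigma}
\zeta:=v_{p'x}\si+v_{p'p'}\hat q,\qquad\mbox{that is,}\quad\Sigma=\nabla\Phi^t\,(\si;\hat q).
\end{equation}
Every $\zeta$ arises in this way. The columns of $q-(\hat q;0)$ are parallel to $p$, so they lie in the kernel of $h_{pp}$. Differentiating \eqref{Legendre} along the columns of $(\si;\hat q)$, we get
\[
\nabla^2u\,\Sigma=\big(v_{xx}\si+v_{xp'}\hat q;\,-\hat q\big),\qquad h_{px}\si+h_{pp}q=(\zeta;\nabla u^\top\Sigma).
\]
The first identity gives $\tr(\Sigma^\top\nabla^2u\,\Sigma)=\tr(\si^\top h_{xx}\si-q^\top h_{pp}q)$. Therefore
\[
\mathcal J(a,\zeta)=b\cdot h_x+G(t,x,h_p,p,a,\nabla^2h,q).
\]
The maps $\Phi^t$ preserve null sets. So Proposition \ref{prop-ae} yields
\begin{equation}\label{primal}
u_t+\sup_{a,\zeta}\mathcal J(a,\zeta)=0\qquad\mbox{a.e.}
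\end{equation}

{\bf Step 3.} By Lemma \ref{lem-F}(i), for each $a$ the supremum over $\zeta$ is attained at \eqref{Sigma}, with $q$ a value of $Q$. By \eqref{chart} and Step 1, this maximizer satisfies $|\zeta|\le C_1$ and $\Sigma\Sigma^\top\ge2c_1I$, for fixed constants $c_1,C_1>0$.

Let $\mathcal B$ be the set of $(a,\zeta)$ such that $|\zeta|\le C_1$, and $\Sigma\Sigma^\top\ge c_1I$ at $(t_0,x_0)$. On a smaller neighborhood, $\mathcal B$ contains all the above maximizers, and every element of $\mathcal B$ satisfies $\Sigma\Sigma^\top\ge\frac{c_1}2I$. So we may restrict the supremum in \eqref{primal} to $\mathcal B$. Regard the lower order terms of $\mathcal J$ as given functions of $(t,x,y')$. Then \eqref{primal} has the form \eqref{Bellman}, and $u\in C^{1+\gamma/2,2+\gamma}$ for some $\gamma>0$. Since $-u_{y'y'}=v_{p'p'}^{-1}$ is bounded and uniformly positive, inverting the Legendre transform gives the same regularity for $v$, and hence for $h$.

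Now that $\nabla\Phi^t$ is known to be continuous, we repeat this step after the linear change of the variables $(x,y')$ by $[\nabla\Phi^{t_0}(x_0,0)]^{-1}$. On a small neighborhood, the maximizing matrices $\Sigma$ become arbitrarily close to $(\si;\hat Q)$. So the ellipticity constants, and hence $\gamma$, depend only on the dimensions, $L$ and $\nu$.

{\bf Step 4.} Since $q$ may be restricted to a bounded set, $H[h]$ is continuous. Thus \eqref{dual} holds everywhere on $[0,T_*)\times\R^k\times\cC$, and Lemma \ref{lem-equiv} gives the assertions of (i) for $t<T_*$. For $t\ge T_*$ the area vanishes, by \eqref{Tstar}, \eqref{open}, and $\V(T,x)=\{g(x)\}$.

Finally, let $\cS=\Sph$ and $T_*\le t<T$. The boundary of $\V(t,x)$ has zero area, so $\V(t,x)$ lies in a hyperplane. All its points are maximizers for the normal of this hyperplane. By Proposition \ref{prop-C11} there is only one maximizer, so $\V(t,x)$ is a singleton. The uniqueness is Proposition \ref{prop-comparison}.
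\end{proof}

There is a simple sufficient condition for $T_*=T$. At a point $x$ where $\nabla g$ is differentiable, and with $b,\si$ evaluated at $(T,x,a)$, define
\[
\kappa(x,a):=g_xb+\tfrac12\tr(\si^\top g_{xx}\si)+f(T,x,g,g_x\si,a),\qquad\K(x):={\rm conv}\,\kappa(x,A).
\]
The trace is taken for each component of $g$.

\begin{prop}\label{prop-T}
Let Assumptions \ref{assum-reg} and \ref{assum-ell} hold. If $\cH(\K(x)_\cS)>0$ for one such $x$, then $T_*=T$. When $\cS=\Sph$, it suffices that $\kappa(x,\cdot)$ is not constant for one such $x$.
\end{prop}

\begin{proof}
Apply Lemma \ref{lem-basic}(iii) with $\tau=T$, $\phi=g(X_T)$, $y_0=g(x)$ and $z_s=g_x(x)\si(T,x,\alpha_s)$. By Taylor's formula, uniformly in $\alpha$,
\[
Y^{T-\delta,x,\alpha}_{T-\delta}=g(x)+\E\int_{T-\delta}^T\kappa(x,\alpha_s)ds+o(\delta).
\]
Hence $\delta^{-1}(\V(T-\delta,x)-g(x))\to\K(x)$ under $d_H$. The first claim follows from \eqref{open}, and the second from Theorem \ref{thm-main}(ii).
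\end{proof}

\section{Two applications}\label{sect-app}

\subsection{Pareto frontiers under heterogeneous beliefs}

Suppose that $f^i$ depends on $z$ only through the $i$-th row $z^i$. Then $Y^i$ can be viewed as the recursive utility of agent $i$, and $\vartheta^i:=\nabla_{z^i}f^i\in\R^d$ as the drift which this agent locally assigns to $B$. Let $\cS_+:=\Sph\cap(0,\infty)^m$. The frontier $\V(t,x)_{\cS_+}$ consists of the Pareto optimal values which are supported by strictly positive weights.

\begin{cor}\label{cor-Pareto}
Let Assumption \ref{assum-reg} hold with $f$ as above. Suppose that, for some $\nu>0$ and all $(t,x,y,z,a)$,
\[
\Big|\si^\top\xi+\sum_{i=1}^mw_i\vartheta^i\Big|^2\ge\nu\big(|\xi|^2+|w|^2\big)\qquad\mbox{whenever }\sum_{i=1}^mw_i=0.
\]
Then Theorem \ref{thm-main}(i) holds with $\cS=\cS_+$. In particular, if this Pareto frontier has positive area at one point $(t',x')$, then it is a $C^2$ hypersurface with positive curvatures for all $t\le t'$ and all $x$.
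\end{cor}

\begin{proof}
We have $Q^\top\eta=\sum_ip_i\eta_i\vartheta^i$. For $\eta\perp p$, take $w_i:=p_i\eta_i$. This gives Assumption \ref{assum-ell} with the constant $\nu\min_ip_i^2$.
\end{proof}

\begin{eg}
At each instant, an indivisible good is given to one of $m$ agents. Take $k=0$, $d=m-1$, $g=0$, $A=\{e_1,\dots,e_m\}$, and $f^i=a_i+z^i\vartheta^i$ with constant $\vartheta^i$. If all the $\vartheta^i$ coincide, then $\V(t)$ is the flat simplex $(T-t)\,{\rm conv}A$. If they are affinely independent, however close to each other, Corollary \ref{cor-Pareto} applies. Since $\K={\rm conv}A$ has a normal in $\cS_+$, Proposition \ref{prop-T} gives $T_*=T$. So the frontier is $C^2$ and positively curved for every $t<T$.
\end{eg}

\subsection{Vanishing viscosity}

Adding noise to the state alone does not regularize a set value. Theorem \ref{thm-main} suggests adding noise to the weights as well. Let $B'$ consist of a $k$-dimensional Brownian motion $\bar B$ and scalar Brownian motions $B^{ij}$, $1\le i<j\le m$, independent of each other and of $B$. Let $z^{ij}\in\R^m$ be the new column of $z$ corresponding to $B^{ij}$, and set $J_{ij}:=e_ie_j^\top-e_je_i^\top$. For $\e\in[0,1]$, let $\V^\e$ be the set value of the problem driven by $(B,B')$, with terminal function $g$, controls $(a,a')\in A\times\{-1,1\}$, and
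\[
dX_s=b\,ds+\si\,dB_s+\e\,d\bar B_s,\qquad f^\e:=f(t,x,y,z,a)+\e\sum_{i<j}J_{ij}z^{ij}+\e a'e_1.
\]

\begin{thm}\label{thm-viscosity}
Let only Assumption \ref{assum-reg} hold. For $0<\e\le1$, $\V^\e$ is the unique classical solution on $[0,T)$ of the corresponding equation \eqref{HJB} with terminal value $\{g(x)\}$, and
\[
\sup_{t,x}d_H\big(\V^\e(t,x),\V(t,x)\big)\le C\e.
\]
\end{thm}

\begin{proof}
For $|p|=1$ and $\eta\perp p$ we have $\sum_{i<j}(p\cdot J_{ij}\eta)^2=|\eta|^2$. So the new columns alone give Assumption \ref{assum-ell} on $\Sph$, with $\nu=\e^2$. The term $\e a'e_1$ gives $T_*=T$, by Proposition \ref{prop-T}. This proves the first claim. Standard estimates give $d_H(\V^\e,\V^0)\le C\e$, and clearly $\V\subset\V^0$. It remains to show that $\V^0\subset\V$, that is, observing $B'$ does not enlarge the set value.

Let $\e=0$ and fix a control for the enlarged filtration $(\mathcal G_s)_{s\ge t}$. With $y:=Y_t$ and a stochastic integral $N$ with respect to $B'$,
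\[
Y_s=y-\int_t^sf(r,X_r,Y_r,Z_r,\alpha_r)dr+\int_t^sZ_rdB_r+N_s.
\]
Choose adapted step processes $(\alpha^l,Z^l)$ with values in $A\times\R^{m\times d}$, on partitions $(t_i)$ with vanishing mesh, which converge to $(\alpha,Z)$ in $L^2(ds\times d\dbP)$. Let $X^l$ be the state under $\alpha^l$. Let $[s]$ be the last partition point not exceeding $s$, and define
\[
Y^l_s=y-\int_t^sf(r,X^l_r,Y^l_r,Z^l_r,\alpha^l_r)dr+\int_t^sZ^l_rdB_r+N_{[s]}.
\]
By Gronwall's inequality, $(X^l_T,Y^l_T)\to(X_T,g(X_T))$ in $L^2$.

On each interval $[t_i,t_{i+1})$ we apply \eqref{dist} conditionally on $\mathcal G_{t_i}$. The jump $N_{t_{i+1}}-N_{t_i}$ has mean zero given $\mathcal G_{t_i}$ and the whole path of $B$, while $X^l_{t_{i+1}}$ and $Y^l_{t_{i+1}-}$ are determined by this information. The squared distance to a convex set is convex, so by Jensen's inequality the jump cannot decrease its expectation. Iterating over $i$, we obtain
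\[
\dist^2\big(y,\V(t,x)\big)\le C\,\E\big[|Y^l_T-g(X^l_T)|^2\big]\to0.
\]
Hence $y\in\V(t,x)$.
\end{proof}

\section{Further discussions}\label{sect-further}

\subsection{Joint versus separate nondegeneracy}

Assumption \ref{assum-ell} cannot be split into one condition on $\si$ and another on $Q$.

\begin{eg}\label{eg-polygon}
Take $k=d=1$, $m=2$, $b=0$, $\si=1$, $g=0$, and let $A\subset\R^2$ consist of three affinely independent points. With $J$ the rotation by $\pi/2$, set
\[
f=Jz-\tfrac12y+e^{-xJ}a.
\]
For $|p|=1$ and $\eta\perp p$, we have $|\si^\top\xi|=|\xi|$ and $|Q^\top\eta|=|\eta|$. However, It\^o's formula shows that $Y_s=e^{-X_sJ}\,\E[\int_s^T\alpha_rdr\,|\,\mathcal F^t_s]$ solves the BSDE. Therefore $\V(t,x)=(T-t)e^{-xJ}{\rm conv}A$ is a triangle. Here the direction of the weights is a function of the state, and the coupling only rotates the set.
\end{eg}

\subsection{The curvatures need not be Lipschitz}

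The H\"older regularity in Theorem \ref{thm-main} cannot be improved to the Lipschitz regularity required in \cite{IZ}, even for linear data.

\begin{eg}\label{eg-log}
Take $k=0$, $m=d=3$, $g=0$, and
\[
f=\sum_{i<j}J_{ij}z^{ij}+a,\qquad A=\big\{(\cos\tfrac{2\pi l}3,\sin\tfrac{2\pi l}3,0):l=0,1,2\big\}.
\]
Theorem \ref{thm-main} applies with $\cS=\mathbb S^2$ and $T_*=T$. We show in the Appendix that, for every $t<T$, $\br_{yy}(t,\cdot)$ is not Lipschitz on the boundary of $\V(t)$ near the point with normal $e_3$.
\end{eg}

\appendix
\section{Some technical proofs}

\begin{proof}[Proof of Lemma \ref{lem-basic}]
(i) Let $\lambda:=\sqrt{T-t}$ and $s_\lambda:=T-\lambda^2(1-s)$. By Brownian scaling, $\V(t,x)$ is the initial set value of the problem on $s\in[0,1]$ with coefficients
\[
\lambda^2b(s_\lambda,x,a),\qquad\lambda\si(s_\lambda,x,a),\qquad\lambda^2f(s_\lambda,x,y,z/\lambda,a),
\]
all of which are set to $0$ when $\lambda=0$. They are Lipschitz in $(x,y,z)$, uniformly in $\lambda$. They are also Lipschitz in $\lambda$, with constant $C$ for the first two and $C(1+|y|+|z|)$ for the third. The claim follows from the stability estimates, applied to each fixed control.

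(ii) Fix $\alpha$. Let $\Theta^\pm$ and $\Theta$ be the solutions $(X,Y,Z)$ starting from $x\pm e$ and $x$. By the $L^4$ estimates,
\[
\E\Big[\sup_s\big(|X^\pm_s-X_s|^4+|Y^\pm_s-Y_s|^4\big)+\Big(\int_t^T|Z^\pm_s-Z_s|^2ds\Big)^2\Big]\le C|e|^4.
\]
For $\varphi=b,\si,f,g$ we have
\[
|\varphi(\Theta^+)+\varphi(\Theta^-)-2\varphi(\Theta)|\le C\big(|\Theta^++\Theta^--2\Theta|+|\Theta^+-\Theta|^2+|\Theta^--\Theta|^2\big),
\]
where only the $X$ components appear for $b,\si,g$. The $L^2$ estimates, first for the SDE and then for the BSDE, give $|Y^+_t+Y^-_t-2Y_t|\le C|e|^2$. Thus, for $|p|\le2$,
\[
(p+v)\cdot Y^+_t+(p-v)\cdot Y^-_t-2p\cdot Y_t\ge-C_0(|e|^2+|v|^2).
\]
So $p\cdot Y^{t,x,\alpha}_t+\frac{C_0}2(|x|^2+|p|^2)$ is convex, and we take the supremum over $\alpha$.

(iii) Let $\bar Y_s:=y_0+\int_t^sz_rdB_r$ and $\epsilon:=\|\phi-\bar Y_\tau\|_2+\delta$. The pair $(\bar Y,z)$ solves the BSDE with zero generator, and $\|\int_t^\tau|f(s,X_s,\bar Y_s,z_s,\alpha_s)|ds\|_2\le C\delta$. By stability,
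\[
\E\Big[\sup_s|Y^{\tau,\phi}_s-\bar Y_s|^2+\int_t^\tau|Z^{\tau,\phi}_s-z_s|^2ds\Big]\le C\epsilon^2.
\]
Also $\|X_s-x\|_2+\|\bar Y_s-y_0\|_2\le C\sqrt\delta$. Hence
\[
\E\int_t^\tau\big|f(s,X_s,Y^{\tau,\phi}_s,Z^{\tau,\phi}_s,\alpha_s)-f(\tau,x,y_0,z_s,\alpha_s)\big|ds\le C\sqrt\delta\,\epsilon,
\]
and we conclude by taking expectations in the BSDE.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-IZ}]
Boundedness is standard, and Lemma \ref{lem-basic}(i) was proved without using the proposition. For deterministic $s$, conditioning on $\mathcal F^t_s$ shows that $Y_s\in\V(s,X_s)$ a.s. By continuity this holds for all $s$ simultaneously.

For \eqref{DPP}, let first $\tau$ take finitely many values. Partition the range of $(\tau,X_\tau,\phi)$ into countably many cells of diameter at most $\e$, on each of which $\tau$ is constant. In each cell pick a point $(s,x',y')$ with $y'\in\V(s,x')$, and a control in $\mathcal A_s$ whose value at $(s,x')$ is within $\e$ of $y'$. Following $\alpha$ until $\tau$ and these controls afterwards, we obtain a value within $C\e$ of $Y^{\tau,\phi}_t$. For general $\tau$, take finitely valued $\tau_l\downarrow\tau$, replace $\phi$ with a measurable nearest point of $\V(\tau_l,X_{\tau_l})$, and pass to the limit.

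For convexity, let $y_1,y_2\in\V(t,x)$, $t<T$, $\theta\in(0,1)$ and $\tau=t+\delta$. Let $\phi_i$ be a measurable nearest point to $y_i$ in $\V(\tau,X_\tau)$, and choose $E\in\mathcal F^t_\tau$ with $\dbP(E)=\theta$. Set $\phi:=\phi_1\1_E+\phi_2\1_{E^c}$. Then $Y^{\tau,\phi}_t\in\V(t,x)$, and $Y^{\tau,\phi}_t=\E[\phi]+O(\sqrt\delta)\to\theta y_1+(1-\theta)y_2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-equiv}]
For compact convex sets and $|n|=1$,
\begin{equation}\label{rh}
\br(t,x,y)=\max_{|n'|=1}\big[n'\cdot y-h(t,x,n')\big],\qquad h(t,x,n)=\max_{y'\in\R^m}\big[n\cdot y'-\br(t,x,y')\big].
\end{equation}

Assume (b). The set $\U(t,x)$ has no other outer unit normal $n'$ at $y$. Indeed, if $n'\ne-n$, then $h$ would be linear between $n$ and $n'$. If $n'=-n$, the differentiability of $h$ at $n$ would make $\U(t,x)$ a singleton. Both contradict $h_{pp}>0$. So $\U(t,x)$ has interior points, and at nearby points the maximizers in the first formula of \eqref{rh} are close to $n$. They satisfy $y=h_p(t,x,n')+\br n'$. By the inverse function theorem, $n'$ is then a continuous function of $(t,x,y)$ with continuous derivatives in $(x,y)$.

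Assume (a). Then $y\mapsto(\br_y,\br)\in\Sph\times\R$ is a local diffeomorphism. So the boundary point with a given normal near $n$ is a continuous function of $t$, $x$ and the normal, with continuous derivatives in the last two.

In either case, the envelope theorem applied to \eqref{rh} gives, at corresponding points,
\begin{equation}\label{first}
\br_t=-h_t,\qquad\br_x=-h_x,\qquad\br_y=n,\qquad y=h_p+\br n.
\end{equation}
These identities transfer the $C^{1,2}$ regularity, as well as the H\"older regularity.

Now restrict \eqref{first} to the boundary, and differentiate in $(x,n)$ along the columns of $(\si;q)$, where $n^\top q=0$. With $z:=h_{px}\si+h_{pp}q$, we obtain
\[
\nabla^2\br\,(\si;z)=\big(-h_{xx}\si-h_{xp}q;\,q\big).
\]
Replacing $\si$ with $0$ shows that $\br_{yy}$ and $h_{pp}$ are inverse to each other on $n^\perp$. In general we get
\[
\tr\big((\si;z)^\top\nabla^2\br\,(\si;z)\big)=\tr\big(q^\top h_{pp}q-\si^\top h_{xx}\si\big).
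\]
By homogeneity $n^\top z=h_x^\top\si$. So $z=-\br_y\br_x^\top\si+\zeta$, where $\zeta$ runs over all tangent matrices as $q$ does. Since $|\br_y|=1$, the vector $(0,n)$ is in the kernel of $\nabla^2\br$, and we may replace $z$ with $\zeta$ on the left side of the last display. Finally, the normal component of $q$ does not affect $G$, because $h_{pp}n=0$. Thus the left side of \eqref{HJB} equals $-(h_t+H[h])$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-KS}]
Let $\mathcal Pw$ be the infimum of $\beta\cdot\nabla w+\frac12\tr(\Sigma^\top\nabla^2w\,\Sigma)$ over all $(\beta,\Sigma)$ satisfying the stated bounds. Let $\varphi\ge0$ be smooth, positive on $D$, and supported in a small compact neighborhood $D'$ of $D$. For $l\ge1$, the concave equation
\[
w_t+\mathcal Pw+l\varphi(1-w)=0\quad\mbox{in }(-1,T)\times O,
\]
with zero lateral and terminal data, has a solution $0\le w\le1$ which is $C^{1,2}$ inside and continuous up to the boundary, see \cite{K87}. Take a smooth function with values in $[0,\frac12]$, equal to $\frac12$ on $D$ and compactly supported in $\{\varphi>0\}$. It is a subsolution for large $l$, and then $w\ge\frac12$ on $D$. Since $w_t+\mathcal Pw\le0$, the weak Harnack inequality \cite{KS,K87} gives $w\ge\theta$ on $D_0$, where $\theta>0$ does not depend on $\varphi$ or $l$.

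By It\^o's formula, $(1-w(s,\Xi_s))\exp(-l\int_t^s\varphi(r,\Xi_r)dr)$ is a supermartingale until $(s,\Xi_s)$ leaves the cylinder. So the probability of leaving without hitting $D'$ is at most $1-\theta$. It remains to let $D'\downarrow D$.
\end{proof}

\begin{proof}[Proof of Example \ref{eg-log}]
Let $h^A(p):=\max_{a\in A}p\cdot a$. The process $\Gamma$ does not depend on the control, and $Y_t=\E\int_t^T\Gamma_s^\top\alpha_sds$. Hence, with $\Gamma$ started at time $0$,
\[
h(t,p)=\int_0^{T-t}\E[h^A(\Gamma_sp)]ds.
\]
For $|p|=1$, $e^{-s}\Gamma_sp$ is a Brownian motion on $\mathbb S^2$. So $h_t(t,\cdot)$ is $C^\infty$ away from the origin. Equation \eqref{dual} reads $h_t+\frac12|p|^2\Delta h+h^A=0$.

Fix $t<T$, and set
\[
U(r):=\int_0^{2\pi}h\big(t,(r\cos\theta,r\sin\theta,1)\big)\cos3\theta\,d\theta.
\]
The same integral equals $\frac{3\sqrt3}8r$ for $h^A$. It is $O(r^3)$ for any $C^{2,1}$ function, since quadratic polynomials have no third Fourier mode. By homogeneity $h_{p_3p_3}=r^2h_{rr}$ on $\{p_3=1\}$, and this is $O(r^2)$ because $h$ is $C^2$. The equation thus gives
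\[
r^{-4}\big(r^7(r^{-3}U)'\big)'=U''+\frac{U'}r-\frac{9U}{r^2}=-\frac{3\sqrt3}4\,r+O(r^2).
\]
As $r^7(r^{-3}U)'\to0$ when $r\to0$, two integrations give $U(r)=\frac{\sqrt3}8r^3\log\frac1r+O(r^3)$. Therefore $h_{pp}(t,\cdot)$ is not Lipschitz near $e_3$. By Lemma \ref{lem-equiv} and the Lipschitz continuity of $\by(t,\cdot)$, neither is $\br_{yy}(t,\cdot)$ on the boundary.
\end{proof}

\end{document}
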